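# A Short Proof of the Multicommodity Max-Flow Min-Cut Theorem for Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Leighton–Rao theorem that the max-flow and min-cut of a uniform multicommodity flow problem on an undirected $n$-node network differ by a factor of $O(\log n)$. The proof allows arbitrary capacities, gives the factor $2\ln n$, and finds the cut in deterministic polynomial time. We delete the nodes from a list one at a time, and record how each deletion increases the distance to the remaining list in the dual metric. A level set of one of these increments is the desired cut. Beyond linear programming duality, the analysis rests on two short consequences of the triangle inequality. The same argument gives the factor $2\ln p$ for arbitrary demands among $p$ terminals of an undirected network, and embeds every $n$-point metric space in $\ell_1$ with distortion at most $2\ln n$.

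**Key Words and Phrases:** Maximum flow, metric embedding, minimum cut, multicommodity flow, sparsest cut

## 1. Introduction

This paper concerns how well cuts predict the amount of traffic that a network can carry. For one commodity, the prediction is exact [Ford and Fulkerson 1956]. Leighton and Rao [1999] proved that it is accurate to within a logarithmic factor when all pairs of nodes exchange equal amounts of traffic. Our purpose is to give a simpler proof of their theorem.

**1.1. Multicommodity Flow Problems.** Let $G=(V,E)$ be an undirected graph with $n\ge2$ nodes, $m$ edges, and capacities $C(e)\ge0$. We take $G$ to be connected, adding edges of capacity zero if necessary. There are $k\ge1$ commodities, and the $i$th has distinct *terminals* $s_i,t_i$ and a demand $D_i>0$. The *max-flow* is the largest $f$ for which we can send $fD_i$ units from $s_i$ to $t_i$, for all $i$ at once, with at most $C(e)$ units in total on each edge $e$.

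For $U\subseteq V$, let $C(U,\bar U)$ be the capacity of the edges with exactly one end in $U$. Let $D(U,\bar U)$ be the demand of the commodities with exactly one terminal in $U$. When this demand is positive, the *ratio cost* of the cut is $C(U,\bar U)/D(U,\bar U)$. The least ratio cost is the *min-cut* $\mathcal S$. Every separated commodity has to cross the cut, so $fD(U,\bar U)\le C(U,\bar U)$ and

$$f\le\mathcal S. \tag{1}$$

The problem is *uniform* (a UMFP) if it has one commodity of demand 1 for each unordered pair of nodes. In that case $D(U,\bar U)=|U||\bar U|$. Statements about polynomial time assume rational input.

**1.2. Prior Work.** The main theorem of Leighton and Rao [1999, Theorem 2] is that $\mathcal S=O(f\log n)$ for every UMFP. Their proof finds a cut of ratio cost $O(f\log n)$ in polynomial time. There are three standard routes to this result, all starting from the metric supplied by the dual linear program.

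The original route is region growing. The graph is divided into regions of small radius and small total boundary. If no region contains most of the nodes, the regions are grouped into a balanced cut. Otherwise, a second argument finds a cut around the large region. The decomposition can be replaced by a random partition [Calinescu et al. 2005; Miller et al. 2013], but the two cases remain.

The second route, due to Linial et al. [1995] and Aumann and Rabani [1998], also handles arbitrary demands. It uses the embedding of Bourgain [1985], whose coordinates are distances to random sets of logarithmically many densities. The analysis estimates the probability that such a set meets one ball and misses another (see Trevisan [2011] for an exposition). The third route takes a random partition at every distance scale and assembles the partitions into a tree [Fakcharoenphol et al. 2004].

Two other papers are closer to our argument. Chakarov et al. [2026, Section 2] generalize Bourgain's theorem using the gap between the distances from a point to its nearest and second-nearest sampled sets. When their sets are single points, this gap is, up to a factor of two, our function $g_{A,v}$. Lemma 3 below is a sharpened form of their Lipschitz estimate for it. They sample at logarithmically many densities and obtain a lower bound by telescoping over the densities.

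Chrobak et al. [2006] analyze Fiat's *reverse greedy* algorithm for the $k$-median problem, which repeatedly removes the facility that is cheapest to lose. They bound each removal by an average and sum a harmonic series. We use the same scheme with a different cost.

**1.3. Our Results.** Put

$$L_n=2\left(\frac12+\frac13+\cdots+\frac1n\right)\le2\ln n.$$

We prove that $\mathcal S\le L_nf$ for every undirected UMFP, and we find a cut of ratio cost at most $L_nf$ deterministically. For comparison, the calculation of Leighton and Rao gives the factor $36\log_2n$.

The step that we have not found in earlier work is Lemma 4. It says that for *every* order of deleting the nodes, the resulting distance increments separate each pair by at least its distance. The order can therefore be chosen with only the capacities in mind, and a greedy choice suffices. The proof has no decomposition into regions, no distance scales, no random sampling, and no parameters to choose. Its only outside ingredient is linear programming.

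The proof also covers arbitrary demands, including the product demands treated by Leighton and Rao. We do not reprove their separate extensions to directed networks and to flows with short paths.

**1.4. Organization of the Paper.** Section 2 contains the max-flow min-cut theorems, with the whole proof of the main bound in Section 2.2. Section 3 gives applications to sparsest cuts and metric embeddings. Section 4 poses two questions.

## 2. Max-Flow Min-Cut Theorems

We first recall why a logarithmic factor is necessary. We then prove that it is sufficient, first for uniform demands and then for arbitrary ones.

**2.1. An Example with a Logarithmic Gap.** The following example is Leighton and Rao's, and nothing later depends on it. There is a constant $c>0$ such that, for all sufficiently large $n$, some 4-regular $n$-node graph has at least $c\min\{|U|,|\bar U|\}$ edges leaving every set $U$ [Bollobás 1988]. With unit capacities, its UMFP has $\mathcal S\ge c/n$.

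At most $5^r$ nodes lie within $r$ edges of any node. Hence at least $n^2/4$ pairs are more than $\log_5(n/2)$ edges apart. Each such pair consumes at least $f\log_5(n/2)$ of the total capacity $2n$, so

$$f\le\frac{8}{n\log_5(n/2)}\le\frac{8\mathcal S}{c\log_5(n/2)}.$$

The finitely many remaining values of $n$ are covered by (1).

**Theorem 1** (Leighton and Rao). *For every $n\ge2$, some $n$-node UMFP has $\mathcal S>0$ and $f=O(\mathcal S/\log n)$.*

**2.2. Finding a Small Cut for Uniform Demands.**

**Theorem 2.** *Every UMFP on an undirected network with $n\ge2$ nodes and arbitrary nonnegative capacities satisfies*

$$\frac{\mathcal S}{2\ln n}\le\frac{\mathcal S}{L_n}\le f\le\mathcal S.$$

*A cut of ratio cost at most $L_nf$ can be found in deterministic polynomial time.*

We start from the usual dual program [Shahrokhi and Matula 1990]. By linear programming duality, $f$ is the minimum of $\sum_eC(e)\ell(e)$ over all edge lengths $\ell\ge0$ whose shortest-path distance $d$ satisfies $\sum_iD_i\,d(s_i,t_i)\ge1$. Optimal lengths can be computed in polynomial time. Fix such lengths. Since $d(x,y)\le\ell(xy)$ for each edge $xy$, in the uniform case we have

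$$\sum_{xy\in E}C(xy)\,d(x,y)\le f
\qquad\text{and}\qquad
\sum_{\{x,y\}\subseteq V}d(x,y)\ge1. \tag{2}$$

Distinct nodes may be at distance zero. The graph and the distance $d$ stay fixed from now on.

For nonempty $A\subseteq V$, write $d(x,A)=\min_{a\in A}d(x,a)$. Any $a$ attaining this minimum is *nearest* to $x$ in $A$. For $|A|\ge2$ and $v\in A$, define the *increment*

$$g_{A,v}(x)=d(x,A-v)-d(x,A).$$

This is how much farther $x$ must travel to reach $A$ once $v$ is deleted from $A$. It is nonnegative, and it is zero unless $v$ is the only node nearest to $x$ in $A$.

The first lemma sums over all possible deletions from one set.

**Lemma 3.** *For every $A\subseteq V$ with $|A|\ge2$ and all $x,y\in V$,*

$$\sum_{v\in A}|g_{A,v}(x)-g_{A,v}(y)|\le2d(x,y).$$

**Proof.** For nonempty $B$, put $\delta(B)=d(x,B)-d(y,B)$. The triangle inequality gives $|\delta(B)|\le d(x,y)$. Choose $a$ nearest to $x$ and $b$ nearest to $y$ in $A$. Only the terms $v=a$ and $v=b$ can be nonzero.

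If $a=b$, the sum is $|\delta(A-a)-\delta(A)|$. If $a\ne b$, then $d(y,A-a)=d(y,A)$ and $d(x,A-b)=d(x,A)$, so the sum is

$$g_{A,a}(x)+g_{A,b}(y)=\delta(A-a)-\delta(A-b).$$

Both expressions are at most $2d(x,y)$. □

The second lemma sums over a sequence of deletions.

**Lemma 4.** *Let $A_p\supset A_{p-1}\supset\cdots\supset A_1$ be subsets of $V$ with $|A_j|=j$, and let $g_j(x)=d(x,A_{j-1})-d(x,A_j)$. Then for all $x,y\in A_p$,*

$$\sum_{j=2}^p|g_j(x)-g_j(y)|\ge d(x,y).$$

**Proof.** Let $r$ be the largest index for which some node $z$ is nearest to both $x$ and $y$ in $A_r$. Such an index exists because $A_1$ is a single node.

For $j>r$, the node deleted from $A_j$ is not nearest to both $x$ and $y$. Thus one of the nonnegative numbers $g_j(x),g_j(y)$ is zero, and their absolute difference equals their sum. Telescoping, with $d(x,A_p)=d(y,A_p)=0$, gives

$$
\begin{aligned}
\sum_{j>r}|g_j(x)-g_j(y)|
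&=\sum_{j>r}\bigl(g_j(x)+g_j(y)\bigr)\\
&=d(x,A_r)+d(y,A_r)\\
&=d(x,z)+d(y,z)\ \ge\ d(x,y). \qquad\square
\end{aligned}
$$

**Proof of Theorem 2.** For $h:V\to\mathbb R$, put

$$\operatorname{cost}(h)=\sum_{xy\in E}C(xy)\,|h(x)-h(y)|,
\qquad
\operatorname{sep}(h)=\sum_{\{x,y\}\subseteq V}|h(x)-h(y)|.$$

Start with $A_n=V$. For $j=n,\dots,2$, choose the node $v\in A_j$ whose increment $g_{A_j,v}$ has least cost. Call this increment $g_j$, and set $A_{j-1}=A_j-v$.

By Lemma 3 and (2), the costs of the $j$ candidates add up to at most $2f$, so $\operatorname{cost}(g_j)\le2f/j$. This gives the first inequality below, and Lemma 4 and (2) give the second:

$$\sum_{j=2}^n\operatorname{cost}(g_j)\le L_nf,
\qquad
\sum_{j=2}^n\operatorname{sep}(g_j)\ge1. \tag{3}$$

We finish with the standard threshold argument. Consider the level sets $U_{j,t}=\{x:g_j(x)>t\}$ for $t\ge0$. By (3), at least one separates a positive demand. Let $R$ be the least ratio cost among those that do. Then every level set satisfies

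$$C(U_{j,t},\bar U_{j,t})\ge R\cdot D(U_{j,t},\bar U_{j,t}).$$

Nodes $x$ and $y$ are separated by $U_{j,t}$ for an interval of $t$ of length $|g_j(x)-g_j(y)|$. Integrating over $t$ therefore gives $\operatorname{cost}(g_j)\ge R\operatorname{sep}(g_j)$. Summing over $j$ and using (3), we obtain

$$\mathcal S\le R\le L_nf.$$

Together with (1), this proves the inequalities. The construction evaluates at most $n^2$ increments and at most $n^2$ distinct level sets, so it finds a cut of ratio cost $R$ in polynomial time. □

**2.3. Allowing Arbitrary Demands.** Lemma 4 treats each pair of nodes separately, so the uniformity of the demands was not needed. We thus obtain the $O(\log k)$ theorem of Linial et al. [1995] and Aumann and Rabani [1998] in the following explicit form.

**Theorem 5.** *Every multicommodity flow problem on an undirected network with $p$ distinct terminals satisfies*

$$\frac{\mathcal S}{2\ln p}\le\frac{\mathcal S}{L_p}\le f\le\mathcal S.$$

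*A cut of ratio cost at most $L_pf$ can be found in deterministic polynomial time.*

**Proof.** The second inequality of (2) now reads $\sum_iD_i\,d(s_i,t_i)\ge1$. Accordingly, put $\operatorname{sep}(h)=\sum_iD_i|h(s_i)-h(t_i)|$. Start the greedy deletions from the set $A_p$ of terminals.

Lemma 3 applies to the ends of every edge, whether or not they are terminals, so $\sum_{j=2}^p\operatorname{cost}(g_j)\le L_pf$. Lemma 4 applies to each pair $s_i,t_i$, so $\sum_{j=2}^p\operatorname{sep}(g_j)\ge1$. The threshold argument is unchanged. □

Here $p\le2k$. Since $L_2=1$, the case of one commodity gives $f=\mathcal S$, which is the Ford–Fulkerson theorem for undirected networks.

## 3. Applications

**3.1. Sparsest Cuts.** Since $f\le\mathcal S$, Theorem 2 is a deterministic $2\ln n$-approximation algorithm for the uniform sparsest cut problem in undirected graphs. It can replace the undirected cut procedure in the applications of Leighton and Rao [1999, Section 3]. A better ratio, $O(\sqrt{\log n})$, is available from a stronger relaxation [Arora et al. 2009].

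Once the distances $d$ are known, our procedure takes $O(nm+n^2\log n)$ arithmetic operations and comparisons. For each node $x$, keep the current set $A$ in a doubly linked list sorted by distance from $x$. The first two entries determine the only increment that can be nonzero at $x$. Each edge therefore contributes to the costs of at most two candidates, and a deletion can be chosen and carried out in $O(m+n)$ steps. Sorting the nodes by $g_j$ and sweeping through its level sets takes a further $O(m+n\log n)$ steps for each $j$.

**3.2. Embeddings in $\ell_1$.** The two lemmas hold in any finite metric space. Deleting at random instead of greedily gives the $\ell_1$ case of Bourgain's theorem. The way in which a random order produces a harmonic sum here is familiar from Cohen [1997] and Calinescu et al. [2005].

**Theorem 6.** *For every metric space $(V,d)$ with $n\ge2$ points, there is a map $\phi:V\to\ell_1$ such that, for all $x,y\in V$,*

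$$d(x,y)\le\|\phi(x)-\phi(y)\|_1\le L_n\,d(x,y).$$

**Proof.** Each of the $n!$ deletion orders defines a vector $(g_2(x),\dots,g_n(x))$. Let $\phi(x)$ be the concatenation of these vectors, divided by $n!$. Then

$$\|\phi(x)-\phi(y)\|_1=\mathbb E\sum_{j=2}^n|g_j(x)-g_j(y)|,$$

where the expectation is over a uniformly random order. Lemma 4 gives the lower bound. Given $A_j$, the next node deleted is uniform in $A_j$. By Lemma 3, the $j$th term therefore has expectation at most $2d(x,y)/j$, which gives the upper bound. □

## 4. Remarks and Open Questions

(1) What is the best constant in front of $\ln n$ in Theorem 2? Theorems 1 and 2 show that it is positive and at most 2. We do not claim that 2 is optimal.

(2) Is there an equally short proof for directed UMFPs? Leighton and Rao [1999, Theorem 12] prove a logarithmic bound there as well. Lemma 3 uses the two-sided estimate $|d(x,B)-d(y,B)|\le d(x,y)$, and only one side of it holds for directed distances.
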